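# A Law of the Iterated Logarithm for Sequential Testing and Estimation with Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a coin of unknown bias $p$, accessed through noiseless quantum queries, and an experimenter who reads off a result after every query. With ordinary samples, such monitoring costs an iterated logarithm. We determine its cost for quantum queries, including the constant.

We give a protocol whose estimates $\hat p_t$ after $t$ queries satisfy $\limsup_t t|\hat p_t-p|/\log\log t\le\sqrt{p(1-p)}$ almost surely, for every $0<p<1$. Every protocol satisfies the reverse inequality for almost every $p$, already on one-qubit coins. For testing, let $d$ be the distance from the coin to a closed null hypothesis, measured in the angle $2\arcsin\sqrt p$. At any fixed level, every null can be rejected within $(1+\epsilon)d^{-1}\log\log d^{-1}$ queries, with probability tending to one as $d\to0$. For some null the constant $1$ cannot be lowered. For the mean of a variable with standard deviation $\sigma>0$ on a finite alphabet, the estimation constant is $\sigma$: it is a lower bound for almost every real oracle, and it is attained within a factor $1+\epsilon$ with probability $1-\epsilon$. All bounds count queries only.

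**Keywords and phrases** sequential hypothesis testing, law of the iterated logarithm, amplitude estimation, Heisenberg limit

## 1 Introduction

An experimenter who inspects the data continuously has infinitely many chances to be misled. For independent tosses of a coin, Khintchine's law of the iterated logarithm [19] measures the effect exactly. The empirical mean satisfies
$$\limsup_{t\to\infty}\frac{|\hat p_t-p|}{\sqrt{2(\log\log t)/t}}=\sqrt{p(1-p)}\quad\text{almost surely.}$$
This law sets the scale of confidence sequences [7, 9] and of tests that are given no lower bound on the effect size [11, 1]. Daskalakis and Kawase [8] studied such tests for distributions on $n$ symbols. They showed that rejecting "$p=q$" at an unknown distance $d$ requires order $d^{-2}\log\log d^{-1}$ samples along some sequence $d\to0$. They matched this dependence by restarting fixed-size testers at geometrically increasing accuracies. Fawzi et al. [12] later found the optimal joint dependence on $n$ and $d$.

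If the process that generates the samples can be run coherently, then $t$ queries estimate a probability to accuracy $O(1/t)$ [6]. This rate, the *Heisenberg limit*, is well understood when $t$ is fixed in advance. We know the optimal mean squared error [15], the optimal tail probabilities [18, 23], and the rate $O(\sigma/t)$ for general means [20]. An iterated logarithm appears in the analysis of iterative amplitude estimation [16], but it can be removed when only the final estimate matters [14]. Sequential tests on copies of a quantum state, a weaker form of access, are studied in [24, 25]. To our knowledge, the optimal accuracy of a continuously monitored query algorithm has not been determined, even up to a constant factor.

Two features separate this problem from the classical one.

1. **The classical lower bound does not carry over.** It shows that a fast test raises too many false alarms at one fixed null distribution. Interference can cancel these false alarms exactly. In fact, none of the three testing problems of [8] has an iterated logarithm under quantum access (Proposition 5).
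2. **The classical upper bound does not carry over either.** The empirical mean reuses all earlier samples, whereas reading a quantum estimate disturbs the state that holds the earlier queries. One can restart an optimal estimator with budgets $K^j$ and report the last completed run. This loses a factor $K^2/(K-1)\ge4$.

We show that an exact law holds nevertheless. For coins it reads
$$\limsup_{t\to\infty}\frac{|\hat p_t-p|}{(\log\log t)/t}=\sqrt{p(1-p)}. \tag{1}$$
More precisely:

1. Theorem 1 shows that every protocol satisfies "$\ge$" in (1) almost surely, for almost every $p$, already on one-qubit coins.
2. Theorem 2 gives one protocol that satisfies "$\le$" almost surely, for every coin with $0<p<1$.
3. Theorem 3 finds the optimal time, as $d\to0$, for rejecting an arbitrary closed null hypothesis about a coin. Its constant is sharp in the worst case over nulls.
4. Theorem 4 extends (1) to the mean of a variable on $n$ symbols, with its standard deviation $\sigma>0$ on the right. Here the lower bound holds for almost every real oracle. The upper bound loses a factor $1+\epsilon$ and holds with probability $1-\epsilon$.

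### 1.1 Model

An *oracle* for a distribution $p$ on $[n]=\{0,\dots,n-1\}$ is a unitary $U$ with $U|0\rangle=\sum_i\sqrt{p_i}\,|i\rangle|g_i\rangle$, where the unit vectors $|g_i\rangle$ are arbitrary. A *query* applies $U$ or $U^\dagger$, possibly under quantum control.

A *protocol* alternates queries with arbitrary quantum operations on a finite-dimensional workspace, which may grow with time. After each query it records one of finitely many classical outcomes, and later operations may depend on the record. The first $t$ outcomes form the *transcript* at time $t$. An estimate at time $t$ is a function of this transcript, so all estimates are produced in a single run.

A *coin* is an oracle with $n=2$. We write its bias as $p_1=p=\sin^2(\theta/2)$ and call $\theta\in[0,\pi]$ its *angle*. Since $dp/d\theta=\sqrt{p(1-p)}$, it suffices to prove (1) for $\theta$, with constant $1$. The *one-qubit coin* $R_\theta$ is the rotation of the plane by $\theta/2$. It is defined for all real $\theta$.

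A *null hypothesis* is a nonempty closed set $H\subseteq[0,\pi]$, and $d=d(\theta,H)$ is the distance from $\theta$ to $H$. A *stopping rule* is a protocol together with a stopping time $\tau$ for its transcript. Stopping means rejecting $H$. Adapting the terminology of [8], we call the rule *$\alpha$-proper* if $\Pr[\tau<\infty]\le\alpha$ for every coin with $\theta\in H$.

Logarithms are natural, and we write $\omega_t=(\log\log t)/t$.

### 1.2 Our results

We begin with the lower bound for estimation.

▶ **Theorem 1** (Estimation Lower Bound). *Fix any protocol with estimates $\hat\theta_t$. For Lebesgue-almost every $\theta\in[0,\pi]$, its run on $R_\theta$ satisfies $\limsup_t|\hat\theta_t-\theta|/\omega_t\ge1$ almost surely.*

Some exceptional set is unavoidable, since a constant estimate is exact at one angle. The matching upper bound has no exceptions.

▶ **Theorem 2** (Estimation Upper Bound). *There are a protocol and a deterministic sequence $\bar\omega_t=(1+o(1))\omega_t$ such that, uniformly over all coins,*

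*(a) $\Pr\big[\,|\hat\theta_t-\theta|\le\bar\omega_t\text{ for all }t\ge t_0\,\big]\to1$ as $t_0\to\infty$, and*

*(b) $\Pr\big[\,|\hat\theta_t-\theta|\le\gamma\omega_t\,\big]\to1$ as $t\to\infty$, for each fixed $\gamma>0$.*

*In particular, $\limsup_t|\hat\theta_t-\theta|/\omega_t\le1$ almost surely for every coin.*

Part (a) is a confidence sequence for $\theta$. Its queries do not depend on any null, so one run tests all nulls at once.

▶ **Theorem 3** (Sequential Testing of an Arbitrary Null). *Let $\alpha,\epsilon\in(0,1)$.*

*(a) Every null $H$ has an $\alpha$-proper stopping rule, not depending on $\epsilon$, such that*
$$\Pr\Big[\tau\le\frac{1+\epsilon}{d}\log\log\frac1d\Big]\to1\quad\text{as }d\downarrow0,$$
*uniformly over nulls and coins.*

*(b) There is a null $H^*$, not depending on $\alpha$ or $\epsilon$, for which no $\alpha$-proper stopping rule and constants $\beta>\alpha$, $d_0>0$ satisfy*
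$$\Pr\Big[\tau\le\frac{1-\epsilon}{d}\log\log\frac1d\Big]\ge\beta\quad\text{for all coins with }0<d<d_0. \tag{2}$$

We next pass to larger alphabets.

▶ **Theorem 4** (Means). *Fix $X:[n]\to[0,1]$, and let $\mu$ and $\sigma$ be its mean and standard deviation under the distribution of the oracle.*

*(a) For every protocol with estimates $\hat\mu_t$ and Haar-almost every real orthogonal $n\times n$ oracle, $\limsup_t|\hat\mu_t-\mu|/\omega_t\ge\sigma$ almost surely.*

*(b) For every $\epsilon\in(0,1)$ there is a protocol such that, for every oracle with $\sigma>0$, we have $\limsup_t|\hat\mu_t-\mu|/\omega_t\le(1+\epsilon)\sigma$ with probability at least $1-\epsilon$.*

The null $H^*$ in Theorem 3 is a Cantor set. The following easy consequence of known techniques [6, 22] shows why a single point, as in [8], would not do.

▶ **Proposition 5.** *Given oracles for distributions $p$ and $q$ on $[n]$, there is a rule that never stops if $p=q$ and otherwise stops after $O(\sqrt n/\|p-q\|_1)$ expected queries. For two coins with biases $p\neq q$, the larger bias can be identified with error probability $\alpha$ in $O_\alpha(1/|p-q|)$ expected queries, without knowledge of $|p-q|$.*

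Most of the work goes into Theorem 2, whose proof has two steps. First, we characterize the joint laws of the outputs of a monitored phase-estimation protocol: the degree bound at each time is the only constraint. Second, we construct a correlated sequence of errors that meets all these degree bounds and has nearly optimal tails at every time.

The protocol is obtained by a compactness argument, and we make no claim about its gate complexity. We also leave open the exact constant for estimating a whole distribution on $n>2$ symbols.

## 2 Known Results

Let $\mathcal B_w$ be the set of bounded continuous real functions on $\mathbb R$ whose Fourier transform is supported in $[-w,w]$. A product of functions in $\mathcal B_w$ and $\mathcal B_{w'}$ lies in $\mathcal B_{w+w'}$. Bernstein's inequality states that $\|f'\|_\infty\le w\|f\|_\infty$ for $f\in\mathcal B_w$ [5].

▶ **Theorem 6** ([5, 13, 27]). *There is $c_0>0$ such that every nonnegative integrable $f\in\mathcal B_w$ satisfies*
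$$\int_{|x-x_0|>a}f\ \ge\ c_0e^{-wa}\int_{\mathbb R}f\qquad\text{for all }x_0\in\mathbb R,\ a>0.$$

To obtain this form, write $f=|g|^2$, where $g\in L^2$ has spectrum in $[-w/2,w/2]$ [5, §7.5]. The fraction of the energy of $g$ in an interval of length $2a$ is at most the top prolate spheroidal eigenvalue $\lambda_0(c)<1$, where $c=wa/2$ [27]. This eigenvalue increases with $c$, and Fuchs [13] proved $1-\lambda_0(c)\sim4\sqrt{\pi c}\,e^{-2c}$. Imai and Hayashi [18] used this concentration problem for phase estimation at a fixed time.

▶ **Theorem 7** (Lévy's Borel–Cantelli lemma [10]). *Let $(\mathcal F_j)$ be a filtration and let $C_j\in\mathcal F_{j+1}$. If $\sum_j\Pr[C_j\mid\mathcal F_j]=\infty$ almost surely, then almost surely infinitely many $C_j$ occur.*

▶ **Theorem 8** ([6]). *(a) The bias of a coin can be estimated within $\delta$, with failure probability $\eta\le1/2$, using $O(\delta^{-1}\log\eta^{-1})$ queries.*

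*(b) For a coin of unknown bias $x^2$, with $x\geq0$, there is a search procedure that never stops if $x=0$ and otherwise stops after $O(1/x)$ expected queries. It runs rounds whose random lengths do not depend on $x$. A round of $k$ queries succeeds with probability $\sin^2(k\arcsin x)\le k^2x^2$.*

Part (a) also applies to the mean of any $[0,1]$-valued function of the symbol, by rotating an extra qubit.

## 3 Lower bounds

Call a family of oracles $(U_\theta)_{\theta\in\mathbb R}$ a *rotation family* if every entry of $U_\theta$ is a linear combination of $1$, $e^{i\theta/2}$ and $e^{-i\theta/2}$. The coins $R_\theta$ form such a family. Our only use of quantum mechanics in this section is the polynomial method [3].

▶ **Lemma 9.** *For a rotation family, the probability of any event determined by the transcript at time $t$ is a function of $\theta$ in $\mathcal B_t$.*

**Proof.** Fix one Kraus operator for each operation between queries. The resulting unnormalized state has entries with frequencies in $[-t/2,t/2]$. The probability is a finite sum of squared moduli of such entries. ◀

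We also need a cutoff function. Write $\operatorname{sinc}x=(\sin x)/x$. For an integer $k\ge1$ and a real $w>0$, let $\kappa_{k,w}(x)=\operatorname{sinc}^{2k}(wx/2k)$. It lies in $\mathcal B_w$, takes values in $[0,1]$, and equals $1$ at $0$. Moreover,
$$\int\kappa_{k,w}\ge\frac1w,\qquad\int_{|x|>6k/w}\kappa_{k,w}\le\frac{11}{w}e^{-2k}. \tag{3}$$
The first bound follows from Bernstein's inequality. The second follows by integrating $(2k/wx)^{2k}$ over $|x|>2ek/w$. Throughout this section, $k_j=\lceil\log(j+1)\rceil$.

▶ **Lemma 10.** *Fix a rotation family and a protocol with real estimates $\hat\theta_t$. For almost every $\theta\in\mathbb R$, we have $\limsup_t|\hat\theta_t-\theta|/\omega_t\ge1$ almost surely.*

**Proof.** Theorem 6 will show that each estimate is wrong with noticeable posterior probability. These errors could all belong to one rare event that the transcript never reveals. We exclude this by adding side information of small bandwidth.

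Fix $\epsilon\in(0,1/2)$ and an integer $K\ge100/\epsilon^2$. Put $t_j=K^j$ and $a_j=(1-\epsilon)(\log j)/t_j$. Draw $\Theta$ with density proportional to $\kappa_{1,1}$, and run the protocol on $U_\Theta$. Let $Z_j=\Theta+\eta_j$, where the $\eta_j$ are independent of each other and of everything else, with densities proportional to $\kappa_{k_j,\epsilon t_j/4}$. Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_j$ and the transcript $h$ at time $t_j$.

Given $\mathcal F_j$, the density of $\Theta$ is proportional to
$$\kappa_{1,1}(\theta)\cdot\Pr\nolimits_\theta[h]\cdot\prod_{i\le j}\kappa_{k_i,\epsilon t_i/4}(Z_i-\theta).$$
By Lemma 9, its bandwidth is at most $1+t_j+\epsilon t_j/2$, which is at most $(1+\epsilon)t_j$ for large $j$. Hence, by Theorem 6, the event $A_j=\{|\hat\theta_{t_j}-\Theta|>a_j\}$ satisfies
$$\Pr[A_j\mid\mathcal F_j]\ge c_0\,j^{-(1-\epsilon^2)}.$$

The event $D_j=\{|\eta_{j+1}|>\epsilon a_j\}$ is independent of $\mathcal F_j$. For large $j$, the choice of $K$ gives $\epsilon a_j\ge24k_{j+1}/(\epsilon t_{j+1})$. So $\Pr[D_j]\le11/j^2$ by (3).

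Now let $C_j=\{|\hat\theta_{t_j}-Z_{j+1}|>(1-\epsilon)a_j\}$. This event lies in $\mathcal F_{j+1}$ and contains $A_j\setminus D_j$, so $\sum_j\Pr[C_j\mid\mathcal F_j]=\infty$. By Theorem 7, almost surely infinitely many $C_j$ occur. Almost surely only finitely many $D_j$ occur. On $C_j\setminus D_j$ we have $|\hat\theta_{t_j}-\Theta|>(1-2\epsilon)a_j$.

Since $\log\log t_j\sim\log j$, the limit superior is almost surely at least $(1-2\epsilon)(1-\epsilon)$. Let $\epsilon\to0$ along a sequence. The density of $\Theta$ is positive almost everywhere, so Fubini's theorem gives the claim. ◀

Theorem 1 is the case $U_\theta=R_\theta$.

**Proof of Theorem 4(a).** View $X$ as a diagonal matrix. For orthonormal $a,b\in\mathbb R^n$, put $A=(ba^{\mathsf T}-ab^{\mathsf T})/2$. For every orthogonal $U_0$, the oracles $e^{\theta A}U_0$ form a rotation family. Along this family the mean $\mu(\theta)$ is real analytic.

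On any bounded interval where $\mu(\cdot)$ is strictly monotone, we can clip $\hat\mu_t$ to its range and invert it to estimate $\theta$. Lemma 10 then gives $\limsup_t|\hat\mu_t-\mu(\theta)|/\omega_t\ge|\mu'(\theta)|$ almost surely, for almost every $\theta$ in the interval. Countably many such intervals cover $\{\mu'\ne0\}$, so the bound holds for almost every real $\theta$.

By Fubini's theorem and the invariance of Haar measure, almost every $U$ therefore satisfies
$$\limsup_t|\hat\mu_t-\mu|/\omega_t\ge2|\langle X\psi,A\psi\rangle|\quad\text{almost surely, where }\psi=U|0\rangle.$$
This holds simultaneously for a countable dense set of pairs $(a,b)$, and hence for all pairs by continuity. If $\sigma>0$, the choice $a=\psi$ and $b=(X-\mu)\psi/\sigma$ makes the right side equal to $\sigma$. ◀

For testing, we follow [8] in summing stopping probabilities over disjoint time windows. The new point is to average them over a Cantor set, on which they cannot all be cancelled.

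**Proof of Theorem 3(b).** Start from $H_0=[1,2]$. The set $H_{j-1}$ will be a union of closed intervals of equal length with disjoint interiors. Cut each of them into $(j+1)^2$ equal *cells of level $j$*, and let $L_j$ be the length of a cell. From each cell remove the open middle interval of half-length $d_j=L_j/(4k_j)$. The remaining pieces form $H_j$. Let $H^*=\bigcap_jH_j$.

Endpoints of removed intervals are never removed. So the center of a level-$j$ cell is at distance exactly $d_j$ from $H^*$. Also $\log(1/d_j)=\Theta(j\log j)$, which gives $\log\log(1/d_j)\sim\log j$.

Assume that an $\alpha$-proper rule satisfies (2). Put $\gamma=(\beta-\alpha)/2$ and, for large $j$,
$$s_j=\Big\lfloor\frac{\gamma}{d_j}\Big\rfloor,\qquad t_j=\Big\lfloor\frac{1-\epsilon}{d_j}\log\log\frac1{d_j}\Big\rfloor,\qquad Q_j(\theta)=\Pr\nolimits_{R_\theta}[s_j<\tau\le t_j].$$
Since $d_j/d_{j+1}\ge j^2$, the windows $(s_j,t_j]$ are disjoint from some index $j_0$ on. Thus
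$$\sum_{j\ge j_0}Q_j(\theta)\le1\quad\text{for all }\theta. \tag{4}$$

Let $\theta_0$ be the center of a level-$j$ cell. By properness, Lemma 9 and Bernstein's inequality, $\Pr_{R_{\theta_0}}[\tau\le s_j]\le\alpha+s_jd_j\le\alpha+\gamma$. With (2), this gives $Q_j(\theta_0)\ge\gamma$.

Consider $f(x)=Q_j(\theta_0+x)\,\kappa_{k_j,\epsilon t_j}(x)$. It lies in $\mathcal B_{(1+\epsilon)t_j}$, takes values in $[0,1]$, and has $f(0)\ge\gamma$. Bernstein's inequality gives $\int f\ge\gamma^2/(2t_j)$. By Theorem 6,
$$\int_{|x|>d_j}f\ \ge\ j^{-1+\epsilon^2+o(1)}/t_j.$$
For large $j$ we have $L_j/2=2k_jd_j\ge6k_j/(\epsilon t_j)$. So by (3), the region $|x|>L_j/2$ contributes only $O(j^{-2}/t_j)$. Hence the integral of $Q_j$ over the part of the cell in $H_j$ is at least $j^{-1+\epsilon^2+o(1)}/t_j$, uniformly over cells.

Let $\nu_j$ be the uniform distribution on $H_j$. Since $t_jL_j=O(\log^2j)$, we obtain
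$$\int Q_j\,d\nu_j\ge j^{-1+\epsilon^2+o(1)}.$$
For $N\ge j$, the measures $\nu_N$ and $\nu_j$ give the same mass to each cell of level $j+1$. As $Q_j$ is $t_j$-Lipschitz, replacing $\nu_j$ by $\nu_N$ changes the integral by at most $t_jL_{j+1}=O(j^{-2}\log^2j)$. Therefore $\sum_{j=j_0}^N\int Q_j\,d\nu_N\to\infty$ as $N\to\infty$. This contradicts (4). ◀

## 4 Upper bounds

### 4.1 Which transcripts can be produced

We first work with a simpler oracle. A *phase query* applies $I+(e^{i\theta}-1)\Pi$ to the workspace, for an orthogonal projector $\Pi$ of our choice. A *phase protocol* is a protocol that uses phase queries.

Fix finite outcome sets $\mathcal Y_1,\mathcal Y_2,\dots$. For a transcript $h\in\mathcal Y_1\times\dots\times\mathcal Y_t$, write $|h|=t$.

▶ **Lemma 11.** *Functions $f_h(\theta)$ are the transcript probabilities of a phase protocol if and only if*

*(i) $f_\emptyset=1$, and $f_h=\sum_yf_{hy}$ for every $h$, and*

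*(ii) every $f_h$ is a nonnegative trigonometric polynomial of degree at most $|h|$.*

The proof uses the degree-reduction step of quantum signal processing [17, 26]. We observe that the step works for unnormalized branches, so it can be applied throughout a tree of measurement outcomes.

**Proof.** Necessity follows as in Lemma 9. For sufficiency, first fix a horizon $N$ and write $z=e^{i\theta}$. Working backwards from $|h|=N$, we construct polynomials $\psi_h(z)$ of degree at most $|h|$, with values in $\mathbb C^{|h|+1}$, such that $\|\psi_h(z)\|^2=f_h(\theta)$.

For $|h|=N$, use the Fejér–Riesz theorem: a nonnegative trigonometric polynomial of degree at most $N$ is the squared modulus of a polynomial in $z$ of degree at most $N$.

Now let $|h|=t-1$, and put
$$\phi(z)=\sum_{y\in\mathcal Y_t}|y\rangle\otimes\psi_{hy}(z)=\sum_{k=0}^tv_kz^k.$$
Then $\|\phi\|^2=f_h$ has degree at most $t-1$. Its coefficient of $z^t$ is $\langle v_0,v_t\rangle$, so $v_0\perp v_t$. Let $\Pi_h$ project onto the span of $v_t$. Since $\Pi_hv_0=0$ and $(I-\Pi_h)v_t=0$, the function
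$$(I-\Pi_h+z^{-1}\Pi_h)\,\phi(z)$$
is a polynomial of degree at most $t-1$. It has the same norm as $\phi$ on the unit circle. Its coefficients span at most $t$ dimensions, so it equals $V_h\psi_h(z)$ for a polynomial $\psi_h$ with values in $\mathbb C^t$ and an isometry $V_h:\mathbb C^t\to\mathbb C^{\mathcal Y_t}\otimes\mathbb C^{t+1}$. This completes the induction.

The protocol starts in the constant unit vector $\psi_\emptyset$. Given the transcript $h$, it applies $V_h$, queries with $\Pi_h$, and measures $y$. Its unnormalized state is then $\psi_{hy}(z)$, so it has the required probabilities up to time $N$.

Finally, $\psi_\emptyset$ and each pair $(V_h,\Pi_h)$ range over compact sets that do not depend on $N$. Take a subsequence of horizons along which all of them converge. Each transcript probability is continuous in finitely many of these objects, so the limiting protocol realizes every $f_h$. ◀

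The next lemma is the standard two-dimensional analysis of amplitude estimation [6], combined with running the rotation forwards or backwards under control [2].

▶ **Lemma 12.** *If a phase protocol has transcript probabilities $f_h$, then some coin protocol has transcript probabilities $\frac12(f_h(\theta)+f_h(-\theta))$ on every coin of angle $\theta$. It uses one coin query per phase query.*

**Proof.** By continuity in $U$, we may assume $0<\theta<\pi$. Write $U|0\rangle=\cos\frac\theta2\,e_0+\sin\frac\theta2\,e_1$, where $e_i=|i\rangle|g_i\rangle$. Put $|0^\perp\rangle=U^\dagger(-\sin\frac\theta2\,e_0+\cos\frac\theta2\,e_1)$. From the basis $(|0\rangle,|0^\perp\rangle)$ to the basis $(e_0,e_1)$, the oracle has matrix $R_\theta$. In the other direction, $U^\dagger$ has matrix $R_{-\theta}$.

On either plane we can apply $\operatorname{diag}(1,-1)$ without queries: use $2|0\rangle\langle0|-I$ on the first, and flip the sign of symbol $1$ on the second. Conjugating a rotation by this reflection inverts it. So, calling $U$ and $U^\dagger$ alternately and controlling only the reflections, one query applies $R_\theta$ on the range of $\Pi$ and $R_{-\theta}$ on its complement.

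On the two eigenvectors of the rotation, this is a phase query with parameter $\theta$ or $-\theta$, up to an overall phase. The eigenvectors are orthogonal, and $|0\rangle$ has squared overlap $1/2$ with each. ◀

### 4.2 A sequence of errors with small bandwidth

We want the $j$-th output to be $\theta+x_j$, where the errors $x_j$ have a joint law that does not depend on $\theta$. By Lemma 11, the output can be delivered at time $T_j$ if the density of $(x_1,\dots,x_j)$ has bandwidth $T_j$ in the direction $(1,\dots,1)$. Independent errors add their bandwidths, which is why restarts are wasteful. We build correlated errors from overlapping copies of a radial Kaiser–Bessel kernel [21]. The one-dimensional kernel is familiar in phase estimation [4].

▶ **Lemma 13.** *Let $m\ge1$ be an integer and let $\ell\ge2$. There is a law on the ball of radius $1/m$ in $\mathbb R^m$ whose characteristic function $K$ is nonnegative and satisfies*
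$$K(z)\le(3\ell)^{5m}\exp\Big(-\big(1-\sqrt{1-\gamma^2}\big)\frac{\ell}{m}\Big)\quad\text{whenever }0\le\gamma\le1\text{ and }\|z\|\ge\gamma\ell.$$

**Proof.** Let $(\zeta_0,\zeta)$ be uniform on the unit sphere of $\mathbb R\times\mathbb R^m$, and put
$$F(z)=\mathbb E\exp\frac{\ell\zeta_0+i\langle\zeta,z\rangle}{2m},\qquad K(z)=\frac{F(z)^2}{F(0)^2}.$$
The ratio $F/F(0)$ is the characteristic function of a symmetric law on the ball of radius $1/(2m)$. So $K$ is nonnegative and is the characteristic function of a law on the ball of radius $1/m$.

By rotation invariance and analytic continuation,
$$F(z)=\mathbb E\cosh\Big(\frac{\zeta_0}{2m}\sqrt{\ell^2-\|z\|^2}\Big).$$
Hence $|F(z)|\le\exp(\ell\sqrt{1-\gamma^2}/2m)$ for $\|z\|\ge\gamma\ell$. The sphere is covered by at most $(3\ell)^{m+1}$ caps of Euclidean radius $1/\ell$, so $\Pr[\zeta_0\ge1-1/\ell]\ge(3\ell)^{-m-1}$. Therefore $F(0)\ge(3\ell)^{-m-1}e^{\ell/(2m)-1/2}$, and the bound follows. ◀

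For $j\ge1$, define
$$s_j=\log^{1/8}(j+2),\qquad r_j=\lceil s_j^2\rceil,\qquad m_j=\lceil s_j^3\rceil,\qquad\ell_j=s_j^8+s_j^{15/2}.$$
These sequences are nondecreasing and vary slowly. For large $j$,
$$|m_i-m_j|\le1\quad\text{and}\quad|\ell_i-\ell_j|\le1\qquad\text{whenever }|i-j|\le3m_j. \tag{5}$$
We use short *blocks* $B_j=\{j,\dots,j+r_j-1\}$ and longer *windows* $W_j=\{j,\dots,j+m_j-1\}$. Let $K_j$ be the kernel of Lemma 13 with parameters $(m_j,\ell_j)$. Let $b_j(x)=\operatorname{sinc}^2(x/2m_j)$. This is the characteristic function of a law on $[-1/m_j,1/m_j]$, and its integral is $2\pi m_j$.

Fix a horizon $N$. Let $z=(z_1,\dots,z_N)$ have density proportional to
$$\Psi(z)=\prod_{i=1}^NK_i(z_{W_i})\,b_i(z_i),$$
with the convention $z_i=0$ for $i>N$. All estimates below are uniform in $N$.

The function $\Psi$ is nonnegative and integrable. It is also the characteristic function of a sum of independent vectors, one for each factor. By Fourier inversion, the characteristic function of $z$ vanishes outside the set
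$$S=\Big\{\sum_{i=1}^N\big(\xi^{(i)}+a_ie_i\big)\ :\ \xi^{(i)}\text{ is supported on }W_i,\ \ \|\xi^{(i)}\|\le\tfrac1{m_i},\ \ |a_i|\le\tfrac1{m_i}\Big\}\subset\mathbb R^N,$$
where the $e_i$ are the coordinate vectors. At most $m_j+r_j$ windows meet $B_j$. So by (5), for large $j$ and all $\xi\in S$,
$$\|\xi_{B_j}\|\le\frac{m_j+2r_j}{m_j-1}=1+o(1). \tag{6}$$

Thus each block has bandwidth about $1$. We now show that each block also has nearly the best tail that Theorem 6 permits at this bandwidth.

▶ **Lemma 14.** *For all large $j$, all $N\ge j$ and all $0\le\gamma\le1$,*
$$\Pr\big[\|z_{B_j}\|\ge\gamma\ell_j\big]\le\exp\Big(-\big(1-\sqrt{1-\gamma^2}\big)\ell_j+O(s_j^7)\Big).$$

**Proof.** Let
$$J=\{j-m_j+r_j+1,\dots,j\},\qquad I=\{j-m_j+1,\dots,\min(j+m_j,N)\}.$$
By (5), each window $W_i$ with $i\in J$ contains $B_j$. Its coordinates up to $N$ lie in $I$. Factor $\Psi(z)=\Psi_1(z_I)\Psi_2(z)$, where
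$$\Psi_1=\prod_{i\in J}K_i(z_{W_i})\prod_{i\in I}b_i(z_i),$$
and let $G(z_I)=\int\Psi_2\,dz_{I^c}$. The function $G$ is finite and continuous, because $0\le\Psi_2\le\prod_{i\notin I}b_i$. The density of $z_I$ is
$$g(z_I)=g(0)\,\Psi_1(z_I)\,\frac{G(z_I)}{G(0)}.$$
We bound the first and last factors by $1$.

For the last factor, write $\Psi_2(z)=\mathbb Ee^{i\langle\xi,z\rangle}$ for a random vector $\xi$. Insert $e^{-\delta\|z_{I^c}\|^2}$ into the integral that defines $G$. The result is $\mathbb E[e^{i\langle\xi_I,z_I\rangle}\rho_\delta(\xi_{I^c})]$ for a positive Gaussian function $\rho_\delta$, and this is largest at $z_I=0$. Letting $\delta\to0$ gives $G(z_I)\le G(0)$.

For the first factor, (6) shows that the characteristic function of $z_I$ vanishes outside $[-3,3]^I$. Fourier inversion gives $g(0)\le(6/2\pi)^{|I|}\le1$.

Hence $g\le\Psi_1$. If $\|z_{B_j}\|\ge\gamma\ell_j$, then $\|z_{W_i}\|\ge\gamma\ell_i$ for all $i\in J$. By Lemma 13, the probability of this event is at most
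$$\prod_{i\in I}(2\pi m_i)\cdot(3\ell_j)^{5m_j^2}\cdot\exp\Big(-\big(1-\sqrt{1-\gamma^2}\big)\sum_{i\in J}\frac{\ell_i}{m_i}\Big).$$
The first two factors together are $\exp(O(s_j^6\log s_j))$. The sum is at least $(m_j-r_j)(\ell_j-1)/m_j=\ell_j-O(s_j^7)$. ◀

We now define the errors. Let $t_1=1$ and $t_{j+1}=t_je^{1/s_j}$, and put
$$c_i=\sqrt{t_i^{-2}-t_{i+1}^{-2}},\qquad x_j=\sum_{i=j}^Nc_iz_i.$$
We have $(j-1)/s_j\le\log t_j\le j$ and $r_j/s_{j+r_j}\to\infty$. It follows that
$$\frac{t_{j+1}}{t_j}\to1,\qquad\frac{t_{j+r_j}}{t_j}\to\infty,\qquad\log\log t_j\sim\ell_j,\qquad\frac{1-o(1)}{t_j}\le\|c_{B_j}\|\le\frac1{t_j}. \tag{7}$$
Let $y_j$ be $\theta+x_j$ modulo $2\pi$, rounded to the nearest of $\lceil2\pi t_j\rceil$ equally spaced points on the circle.

▶ **Lemma 15.** *There are integers $1\le T_1<T_2<\cdots$, independent of $N$, with $T_j\sim t_j$ and the following property. For $N\ge j+r_j$, the probability of each value of $(y_1,\dots,y_j)$ is a trigonometric polynomial in $\theta$ of degree at most $T_j$.*

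**Proof.** The characteristic function of $(x_1,\dots,x_j)$ at $u$ equals that of $z$ at the vector $\xi$ with $\xi_i=c_i\sum_{k\le\min(i,j)}u_k$. On the block $B_j$, this vector equals $(u_1+\dots+u_j)\,c_{B_j}$. So the characteristic function vanishes unless
$$|u_1+\dots+u_j|\le\sup_{\xi\in S}\|\xi_{B_j}\|\big/\|c_{B_j}\|.$$
For each $j$, the right side is bounded independently of $N$. By (6) and (7), it is at most $(1+o(1))t_j$. Since $j=o(t_j)$, we can choose strictly increasing integer upper bounds $T_j\sim t_j$.

Let $g$ be the density of $(x_1,\dots,x_j)$, and let $\chi$ be the indicator of the points of $\mathbb R^j$ that round to the given value. The probability in question is
$$f(\theta)=\int\chi(x)\,g(x-\theta\mathbf 1)\,dx,$$
which is continuous and $2\pi$-periodic. For an integer $k$ with $|k|>T_j$, take a Schwartz function $\varphi$ with $\hat\varphi(k)=1$ and $\hat\varphi$ supported in $(k-1,k+1)$. The function $x\mapsto\int\varphi(\theta)g(x-\theta\mathbf 1)\,d\theta$ has Fourier transform $\hat\varphi(u_1+\dots+u_j)\,\hat g(u)=0$. Hence $\int\varphi f=0$. This integral is the Fourier coefficient of $f$ of order $-k$. ◀

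▶ **Lemma 16.** *Some phase protocol satisfies (a) and (b) of Theorem 2 uniformly in $\theta$, with errors measured on the circle $\mathbb R/2\pi\mathbb Z$.*

**Proof.** Let $E_j$ be the event that $\|z_{B_i}\|\le\ell_i$ for all $j\le i\le N$. For large $i$, Lemma 14 with $\gamma=1$ bounds the failure probability at index $i$ by $i^{-1}\exp(-\log^{7/8}i)$. These bounds are summable, so $\Pr[E_j]\to1$ uniformly in $N$.

Split the sum that defines $x_j$ into consecutive blocks, starting at $j_0=j$ and $j_{k+1}=j_k+r_{j_k}$. On $E_j$, the Cauchy–Schwarz inequality and (7) give
$$|x_j|\le\frac{\|z_{B_j}\|}{t_j}+\sum_{k\ge1}\frac{\ell_{j_k}}{t_{j_k}}=\frac{\|z_{B_j}\|+o(\ell_j)}{t_j}.$$
The last step holds because the ratios of consecutive terms $\ell_{j_k}/t_{j_k}$, for $k\ge0$, tend to zero uniformly as $j\to\infty$. Rounding adds at most $1/t_j$. We draw two conclusions.

- On $E_j$, every $y_i$ with $i\ge j$ is within $(1+o(1))\ell_i/t_i$ of $\theta$, where the $o(1)$ term is deterministic.
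- For fixed $\gamma>0$, Lemma 14 shows that $y_j$ is within $\gamma\ell_j/t_j$ of $\theta$ with probability tending to one.

Now let $N\to\infty$. Trigonometric polynomials of bounded degree with values in $[0,1]$ form a compact set. So along a subsequence, the laws of $(y_1,\dots,y_j)$ converge for every $j$, uniformly in $\theta$. The limits are consistent and obey the degree bounds of Lemma 15. The two conclusions pass to the limit for any finite set of indices, and then for all indices by continuity of measure.

Record $y_j$ at time $T_j$, and record a blank at all other times. The resulting transcript probabilities satisfy Lemma 11, so a phase protocol realizes them. Report $\hat\theta_t=y_j$ for $T_j\le t<T_{j+1}$. For such $t$, (7) gives $\ell_j/t_j\sim\omega_t$, and the lemma follows. ◀

### 4.3 The case of a coin

**Proof of Theorem 2.** Apply Lemma 12 to the protocol of Lemma 16. The transcript is distributed as if the parameter were $\theta$ or $-\theta$, with the sign drawn once at random. Represent the phase estimate in $(-\pi,\pi]$ and report its absolute value. This map is $1$-Lipschitz on the circle and sends both $\theta$ and $-\theta$ to $\theta$. So it does not increase the error. ◀

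The stopping rule for a null $H$ is given in Algorithm 1.

> **Algorithm 1:** Stopping rule for the null $H$ at level $\alpha$
>
> 1. Choose $t_0$ so that the probability in Theorem 2(a) is at least $1-\alpha$ for every coin.
> 2. Run the protocol of Theorem 2.
> 3. Stop at the first $t\ge t_0$ with $d(\hat\theta_t,H)>\bar\omega_t$.

**Proof of Theorem 3(a).** If $\theta\in H$, stopping requires $|\hat\theta_t-\theta|>\bar\omega_t$ for some $t\ge t_0$. So the rule is $\alpha$-proper.

If $d>0$, let $t=\lfloor(1+\epsilon)d^{-1}\log\log d^{-1}\rfloor$. As $d\to0$, we have $t\to\infty$ and $\bar\omega_t\sim\omega_t\sim d/(1+\epsilon)$. By Theorem 2(b), with probability tending to one,
$$d(\hat\theta_t,H)\ge d-\epsilon\omega_t/2>\bar\omega_t.$$
In that event the rule has stopped by time $t$. ◀

### 4.4 The case of a general mean

We simulate phase queries with the unitary of Kothari and O'Donnell [20]. We retune it as the run proceeds, so that the simulation errors are summable.

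**Proof of Theorem 4(b).** First take ordinary samples. Hoeffding's inequality and a union bound over time give shrinking intervals that all contain $\sigma^2$ with probability at least $1-\epsilon/2$. On this event, since $\sigma>0$, finitely many samples yield a number $\sigma_0$ with
$$(1+\epsilon/2)\sigma\le\sigma_0\le(1+\epsilon)\sigma.$$
We will run the protocol of Lemma 16 with phase parameter $\theta=2\mu/\sigma_0$. Constants below depend only on $\sigma_0$ and $\epsilon$, and $\delta>0$ is sufficiently small in terms of them.

*Tuning.* Epoch $k\ge0$ simulates $2^k$ phase queries. Put $\delta_k=\delta2^{-2k/3}$. At the start of the epoch, apply Theorem 8(a) to $X$ and $X^2$ on fresh registers. This gives estimates $m$ and $\hat\sigma^2$ within $\delta_k$ of $\mu$ and $\sigma^2$, except with probability $\delta2^{-k}$, at a cost of $o(2^k)$ queries. We then have $\sigma/2\le\hat\sigma\le\sigma_0$. So there is $c\in(0,1/\hat\sigma]$ with
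$$\frac{4c}{1+c^2\hat\sigma^2}=\frac2{\sigma_0}.$$
Let $Y=c(X-m)$, viewed also as a diagonal operator. It is bounded by a constant, and $\mathbb EY=O(\delta_k)$. For small $u$,
$$\mathbb E\frac{Y-u}{1+uY}=\mathbb EY-u(1+\mathbb EY^2)+O(u^2).$$
Hence the left side has a root
$$u=\frac{c(\mu-m)}{1+c^2\hat\sigma^2}+O(\delta_k^2). \tag{8}$$

*An eigenvector.* Put
$$\psi=U|0\rangle,\qquad M=2|\psi\rangle\langle\psi|-I,\qquad D=\frac{1+iY}{1-iY},\qquad v=\frac{1-iY}{1+uY}\,\psi.$$
The equation for $u$ gives $\mathbb E\frac1{1+uY}=\frac1{1+u^2}$ and $\mathbb E\frac Y{1+uY}=\frac u{1+u^2}$. So $\langle\psi,Dv\rangle=1/(1-iu)$, and
$$MDv=\frac{2}{1-iu}\,\psi-\frac{1+iY}{1+uY}\,\psi=\frac{1+iu}{1-iu}\,v=e^{2i\arctan u}\,v.$$

*Simulating a query.* Suppose an auxiliary register holds $v/\|v\|$. Apply $MD$ to it on the range of $\Pi$, and $(MD)^{-1}=D^{-1}M$ on the complement. This uses one application of $M$, hence two queries. By (8), the relative phase is
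$$4\arctan u=2(\mu-m)/\sigma_0+O(\delta_k^2).$$
Adding the known phase $2m/\sigma_0$ gives the desired phase query up to an error $O(\delta_k^2)$.

In place of $v/\|v\|$, we prepare the normalization of $(1-iY)\psi$, once per epoch. The two states differ by $O(\delta_k)$. A measurement on $\psi$ with one Kraus operator proportional to $1-iY$ produces this state with constant probability. So $O(k+\log\delta^{-1})$ attempts suffice, except with probability $\delta2^{-k}$.

*Total error.* Errors in trace distance add. Up to any finite time, and hence for the whole run, the simulated and ideal transcripts differ in total variation by at most
$$\sum_kO\big(\delta2^{-k}+\delta_k+2^k\delta_k^2\big)=O(\delta)\le\epsilon/2.$$
After $t$ queries we have simulated $(1/2-o(1))t$ phase queries. So with probability at least $1-\epsilon$, the error in $\theta$ modulo $2\pi$ is eventually at most $(2+o(1))\omega_t$. The current value of $m$ determines the multiple of $2\pi$. Multiplying by $\sigma_0/2$ gives $\limsup_t|\hat\mu_t-\mu|/\omega_t\le\sigma_0\le(1+\epsilon)\sigma$. ◀

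### 4.5 The case when the null is $p=q$

**Proof of Proposition 5.** As in [22], we encode $\|p-q\|_2$ in an amplitude. For $A\subseteq[n]$, let $Z_A$ flip the signs of the symbols in $A$. Then $\langle0|U_p^\dagger Z_AU_p|0\rangle=1-2p(A)$.

Prepare a uniform superposition over $A$ and a control qubit in the state $|+\rangle$. According to the control, apply $U_p^\dagger Z_AU_p$ to one register or $U_q^\dagger Z_AU_q$ to another, both initially $|0\rangle$. Declare success if the control is found in $|-\rangle$ and both registers in $|0\rangle$. With $O(1)$ queries, this gives a coin of bias
$$x^2=\mathbb E_A\big(p(A)-q(A)\big)^2=\frac{\|p-q\|_2^2}{4}\ge\frac{\|p-q\|_1^2}{4n}.$$
Theorem 8(b) now proves the first claim.

For two coins, $x=|p-q|/\sqrt2$. Let $s$ be the number of uses of the derived coin before the search stops. Theorem 8(b) gives $\mathbb Es=O(1/x)$ and $\Pr[s\le s_0]\le s_0^2x^2$ for every $s_0$. So $|p-q|>\sqrt\alpha/s$ with probability at least $1-\alpha/2$. Now estimate both biases within $\sqrt\alpha/(2s)$, with total failure probability $\alpha/2$, and name the coin with the larger estimate. By Theorem 8(a), this takes $O_\alpha(s)$ further queries. ◀
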